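# Sharp accuracy limits for reduced adjoints in optimal control of the cubic heat equation

Claude

*Autonomous unpublished manuscript*

We determine how accurately the gradient of a nonlinear parabolic control problem can be computed when the state equation is solved exactly and the adjoint equation is replaced by a system with $\ell$ state variables. The model problem is the cubic heat equation with a source term on the unit cube in dimension $d\le 3$, with one smooth actuator and one smooth sensor. Errors are measured in the worst case over all states with a given bound on one time derivative and two space derivatives. For reduced adjoints, linear or not, that read only the current state and depend continuously on their data, the optimal error has order $\ell^{-6/d}$, whatever the Hankel singular values of the linear part. The exponent cannot be improved unless the state is read on a time window at least of order $\ell^{-2/d}\log \ell$. If actuator and sensor overlap, the optimal order is $\ell^{-4-10/d}$ once the window exceeds a fixed multiple of this length, and $\ell^{-5-10/d}$ for models chosen separately for each trajectory. Smoother states and consequences for descent methods are also treated.

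**Keywords:** Optimal control, adjoint equation, model reduction, lower bounds, Borsuk–Ulam theorem

**AMS Subject Classification:** 41A46; 49M05; 65K05; 93B11; 93C20

## 1 Introduction

Each step of a descent method for an evolution control problem requires a state solve and an adjoint solve. De Los Reyes and Stykel [3] proposed to keep the first and to reduce only the second. Their projection matrices come from balanced truncation of the linear part and are computed once. The state-dependent term of the adjoint equation is then projected at each time. They prove [3, Lemma 3.3] that the gradient error is at most

$$\big(\delta\|\boldsymbol Q\|+\kappa_5(\boldsymbol y)+\tilde\kappa_5(\boldsymbol y)\big)\,\|\boldsymbol C\boldsymbol y-\boldsymbol z\|_{L^2(0,T)},$$

where $\delta$ is twice the sum of the discarded Hankel singular values, and they deduce a sufficient condition for descent. The terms $\kappa_5$ and $\tilde\kappa_5$ come from the nonlinearity and do not vanish with $\delta$. The authors suggest that finer estimates could improve the result. This raises the question of what any estimate, for any reduced adjoint, can achieve.

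For a single linear system, the error of an approximation of order $\ell$ is bounded from below by a Hankel singular value. See [8] for time-invariant systems, [13] for time-varying systems and [15] for the relation to Kolmogorov widths. Lower bounds for nonlinear approximation by continuous encoders go back to [4], and bounds for polynomial trial manifolds are given in [2]. The closest work on outputs that we know is [12], which bounds the amount of offline data needed for parametric transport problems. Recent upper bounds for balancing-based optimality systems that are reused across switching signals appear in [10]. To our knowledge, no earlier lower bound treats a reduced adjoint that is supplied with the exact nonlinear state and has to reproduce only a scalar output.

We find the optimal orders for the cubic heat equation, which is the first example in [3], here with a source term. The states range over a ball of functions with $n$ time derivatives and $2n$ space derivatives. With $\mu=(2n+3)(1+2/d)$, the results are as follows.

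| Reduced adjoint of order $\ell$ | Smooth actuator and sensor | Optimal worst-case error |
|---|---|---|
| reads the current state | any nonzero pair | $\ell^{-(4n+2)/d}$ |
| reads a window $\theta\ge C_*\ell^{-2/d}\log\ell$ | overlapping | $\ell^{1-\mu}$ |
| is chosen for each trajectory | overlapping | $\ell^{-\mu}$ |

The first two rows assume continuous dependence on the state. The first row covers the strategy of [3] with arbitrary fixed bases, as well as nonlinear reduced systems, and its order is attained by the spectral Galerkin method. The third row covers time-varying balanced truncation recomputed in every iteration. It also shows that no lower bound for an individual time-varying adjoint system can explain the first row.

The use of the Borsuk–Ulam theorem against continuous encoders is taken from [4]. In our setting, one application gives only $\ell^{-(4n+4)/d}$. The main step is to apply it about $\ell^{2/d}$ times in succession. This produces two trajectories whose reduced adjoint states merge again and again, while the differences between the exact adjoints add up.

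Section 2 introduces the problem, the class of reduced adjoints and the test states. Section 3 treats short windows and descent methods. Section 4 treats long windows and recomputed models, and Section 5 summarizes the results and their scope.

## 2 Optimal control problem

Let $\Omega=(0,1)^d$ with $d\le3$, $Q=(0,T)\times\Omega$ and $H=L^2(\Omega)$, with inner product $(\cdot,\cdot)$. We write $\|\cdot\|$ for the norms of $H$ and $L^2(0,T)$ and for operator norms, and $|\cdot|$ for the Euclidean norm. The Dirichlet Laplacian $-\Delta$ has eigenpairs $(\lambda_i,\phi_i)$, ordered increasingly. The orthogonal projection onto the first $m$ eigenfunctions is $P_m$, and $H^s$ is the domain of $(-\Delta)^{s/2}$. The space $\mathcal S$ consists of the functions whose extension, odd and 2-periodic in each variable, is $C^\infty$.

We fix an integer $n\ge1$, a radius $R>0$ and nonzero $b,c\in\mathcal S$. Positive constants $\gamma$ and $C$ may change from line to line and depend only on $d,n,R,T,b,c$. Recall that $\lambda_i\ge\gamma i^{2/d}$.

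### 2.1 *State and adjoint equations*

For $\alpha>0$, $z\in L^2(0,T)$ and $f\in L^2(0,T;L^\infty(\Omega))$, consider

$$
\begin{aligned}
\text{minimize}\quad&\mathcal J(u)=\tfrac12\|(c,y)-z\|^2+\tfrac\alpha2\|u\|^2\\
\text{subject to}\quad& y_t-\Delta y+y^3=f+bu,\qquad y(0)=0 .
\end{aligned}\tag{1}
$$

All equations carry homogeneous Dirichlet conditions. Put $V=3y^2$ and $r=z-(c,y)$. The gradient is $\mathcal J'(u)=\alpha u-w$, see [3, 14], where

$$-p_t-\Delta p+Vp=cr,\qquad p(T)=0,\qquad w=(b,p).\tag{2}$$

The linearized state in a direction $v$ solves

$$q_t-\Delta q+Vq=bv,\qquad q(0)=0.\tag{3}$$

Since $\frac{d}{dt}(p,q)=vw-r\,(c,q)$, we have

$$\int_0^t vw\,ds=(p(t),q(t))\qquad\text{if } r=0\text{ on }(0,t).\tag{4}$$

The evolution operator $\Phi(t,s)$ of $\partial_t-\Delta+V$ is a contraction on $H$, because $V\geq0$, and

$$w(s)=\int_s^T(\Phi(t,s)b,c)\,r(t)\,dt.\tag{5}$$

We consider the class of states

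$$\mathcal Y=\{y\in C^\infty([0,T];\mathcal S):\ y(0)=0,\ [y]_n\le R\},\qquad [y]_n=\max_{2j+|\nu|\le2n}\|\partial_t^j\partial_x^\nu y\|_{L^\infty(Q)}.$$

Every pair $(y,r)\in\mathcal Y\times L^2(0,T)$ occurs in (1) for suitable $f$ and $z$.

### 2.2 *Reduced adjoints*

**Definition 2.1** A *reduced adjoint* $\Sigma$ *of order* $\ell$ *with window* $\theta\geq0$ assigns to each $(y,r)\in\mathcal Y\times L^2(0,T)$ a path $\tilde p:[0,T]\to\mathbb R^\ell$ with $\tilde p(T)=0$ and an output $\tilde w\in L^2(0,T)$, such that the following conditions hold.

- **(R1)** Let $s<t$. If two pairs have the same value $\tilde p(t)$, the same $r$ on $(s,t)$ and the same $y$ on $[s-\theta,t+\theta]\cap[0,T]$, then they have the same $\tilde p$ on $[s,t]$ and the same $\tilde w$ on $(s,t)$.
- **(R2)** For every $t$, the vector $\tilde p(t)$ depends continuously on $(y,r)$, where $\mathcal Y$ carries the norm $[\cdot]_n$.

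**Example 2.2** Every Petrov–Galerkin projection of (2) with fixed bases and an invertible mass matrix is a reduced adjoint with window $0$. More generally, so is every system

$$-\dot{\tilde p}=F(t,\tilde p,y(t),r(t)),\qquad \tilde p(T)=0,\qquad \tilde w=G(t,\tilde p,y(t),r(t))$$

that has square integrable outputs and unique solutions depending continuously on the data. No linearity, stability or bound on Lipschitz constants is required.

We put $e(\Sigma,y)=\sup_{\|r\|\le1}\|\tilde w-w\|$ and define

$$E_\ell(\theta)=\inf_\Sigma\,\sup_{y\in\mathcal Y}e(\Sigma,y),\qquad E_\ell^*=\sup_{y\in\mathcal Y}\,\inf_\Sigma e(\Sigma,y).$$

Both infima run over reduced adjoints of order $\ell$, with window $\theta$ in the first case and any window in the second. In $E_\ell^*$ the model is chosen after the trajectory, and this choice need not be continuous.

### 2.3 *Test states*

We need zeros of odd maps that lie far from the centre of a cube. The parametrization below is the one used for the Hobby–Rice theorem in [11].

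**LEMMA 2.3** *Let $N\ge2m$ and let $G:[-1,1]^N\to\mathbb R^m$ be continuous and odd. Then $G(\xi)=0$ for some $\xi$ with $|\xi|^2\ge N/2$.*

*Proof* For a unit vector $s\in\mathbb R^{m+1}$, divide $(0,N)$ into consecutive intervals of lengths $Ns_1^2,\dots,Ns_{m+1}^2$. Let $g_s=\operatorname{sign}s_j$ on the $j$th interval, and put $\xi_i(s)=\int_{i-1}^ig_s$. The map $s\mapsto\xi(s)$ is continuous and odd. There are at most $m$ interior break points, so at least $N-m$ coordinates of $\xi(s)$ equal $\pm1$. By the Borsuk–Ulam theorem, the continuous odd map $G\circ\xi:S^m\to\mathbb R^m$ has a zero. □

Let $t_*=T/2$ and $x_*\in\Omega$. Choose $\chi_1\in C_0^\infty(T/3,2T/3)$ and $\chi_2\in C_0^\infty(\Omega)$, equal to one near $t_*$ and $x_*$, respectively. Our background state is $y_0=\epsilon\chi_1\chi_2$, with $\epsilon>0$ so small that $[y_0]_n\le R/2$.

Take an interval $I_*=[t_*-\varrho,t_*+\varrho]$ on which $\chi_1=1$ and an open cube $\omega\ni x_*$ on which $\chi_2=1$. On $I_*$ the background evolution operator is $e^{-(t-s)L}$, where

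$$L=-\Delta+3\epsilon^2\chi_2^2 .$$

By the chain rule, there is $a_0>0$ with the following property. If $\eta$ is smooth, supported in $I_*\times\omega$ and $[\eta]_n\le a_0$, then

$$y_\eta:=y_0+\sqrt{\epsilon^2+\eta/3}-\epsilon\in\mathcal Y,\qquad 3y_\eta^2=3y_0^2+\eta.\tag{6}$$

Given $k\ge1$, divide $\omega$ into $N=k^d$ equal cubes. Let $\psi_i$ be the copy, scaled to the $i$th cube, of a fixed nonzero function in $C_0^\infty((0,1)^d)$. For $\xi\in\mathbb R^N$ put $\psi_\xi=\sum_i\xi_i\psi_i$. The supports are disjoint, so for $|\nu|\le2n$

$$\|\psi_\xi\|^2=\gamma_0\frac{|\xi|^2}N,\qquad\|\partial^\nu\psi_\xi\|\le Ck^{|\nu|}\|\psi_\xi\|,\qquad\|\partial^\nu\psi_\xi\|_{L^\infty}\le Ck^{|\nu|}\max_i|\xi_i|,\tag{7}$$

with $\gamma_0>0$ independent of $k$.

## 3 Reduced adjoints with a short window

### 3.1 *Lower bound*

**THEOREM 3.1** *There is $\theta_0\in(0,T)$ such that for all $\ell\ge1$ and $0\le\theta\le\theta_0$*

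$$E_\ell(\theta)\ge\gamma\,\ell^{-(4n+2)/d}\exp(-C\theta\ell^{2/d}).\tag{8}$$

*This holds even if $b$ and $c$ are merely nonzero elements of $H$.*

*Proof* **Step 1: the background.** Fix

$$v=T^{-1/2}\mathbf 1_{(0,T/3)},\qquad r=T^{-1/2}\mathbf 1_{(2T/3,T)}.$$

For $V=0$ we have $q(t_*)=\sum_i m_i(b,\phi_i)\phi_i$ with $0<m_i\le Ce^{-\lambda_iT/6}$. Hence $q(t_*)$ is real analytic and not identically zero, and the same is true of $p(t_*)$. Choose $x_*$ where neither vanishes.

Let $p_0,q_0$ solve (2), (3) for $y=y_0$. They are smooth in $(T/3,2T/3)\times\Omega$. By the maximum principle, they differ uniformly by $O(\epsilon^2)$ from the solutions for $V=0$. We take first $\epsilon$ and then $I_*\times\omega$ so small that $p_0$ and $q_0$ have no zeros on $I_*\times\bar\omega$. These choices do not depend on $\ell$. Put $\theta_0=\varrho/8$.

**Step 2: two perturbations.** Let $\Sigma$ have order $\ell$ and window $\theta$. Let $k$ be minimal with $N=k^d\ge2(\ell+2)$, and set

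$$\tau=\min\{1,\varrho/4\}\,k^{-2},\qquad\sigma=\tau+2\theta,\qquad M=\lfloor\varrho/\sigma\rfloor,\qquad t_j=t_*+\varrho-2j\sigma .$$

Then $M\ge\varrho/(2\sigma)$, and $t_0>\dots>t_M$ lie in $I_*$.

Each interval $[t_{j+1},t_j]$ has a later and an earlier half. Let $\beta_j^1$ and $\beta_j^2$ be copies of a fixed nonnegative, nonzero function in $C_0^\infty(0,1)$, scaled to the central subinterval of length $\tau$ of the later and the earlier half, respectively. On $[t_{j+1},t_j]$ define

$$\eta^\pm=a\,\psi_{\xi^j}\Big(\pm\frac{\beta_j^1}{p_0}+\frac{\beta_j^2}{q_0}\Big),\qquad\xi^j\in[-1,1]^N,\tag{9}$$

and let $\eta^\pm=0$ outside $[t_M,t_0]$. By (7), $[\eta^\pm]_n\le Ca\tau^{-n}$. We require $0<a\le\epsilon'\tau^n$ with a small constant $\epsilon'$, so that (6) gives states $y^\pm\in\mathcal Y$ for every choice of the $\xi^j$. Let $p^\pm$ and $\tilde p^\pm$ be the corresponding exact and reduced adjoint states.

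**Step 3: choice of the patterns.** We choose $\xi^0,\xi^1,\dots$ successively so that

$$\tilde p^+(t_j)=\tilde p^-(t_j),\qquad j=0,\dots,M.\tag{10}$$

The perturbations vanish within distance $\theta$ of the end points of every half interval. By (R1), $\tilde p^\pm(t_j)$ therefore depends only on $\xi^0,\dots,\xi^{j-1}$, and (10) holds for $j=0$. The exact states $p^\pm(t_j)$ also depend only on these vectors.

Suppose that (10) holds at $t_j$. Continue $\eta^+$ to $t<t_j$ by the single pulse $a\psi_\xi\beta_j^1/p_0$, and let $F(\xi)\in\mathbb R^\ell$ be the resulting reduced state at time $t_j-\sigma$. By (R2), $F$ is continuous. By (R1) and the induction hypothesis, continuing $\eta^-$ by this pulse gives the same value $F(\xi)$. Define also

$$\Lambda^\pm(\xi)=\int_{t_{j+1}}^{t_j}\big(e^{-(t_j-t)L}p^\pm(t_j),\,\eta^\pm(t)q_0(t)\big)\,dt,$$

with $\xi^j=\xi$ in (9). These two functionals are linear in $\xi$. Lemma 2.3 with $m=\ell+2$ provides $\xi^j$ such that

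$$F(\xi^j)=F(-\xi^j),\qquad\Lambda^+(\xi^j)=\Lambda^-(\xi^j)=0,\qquad|\xi^j|^2\ge N/2.\tag{11}$$

Thus the two reduced states agree at $t_j-\sigma$. Since $y^+=y^-$ on $[t_{j+1}-\theta,\,t_j-\sigma+\theta]$, they also agree at $t_{j+1}$.

**Step 4: the exact adjoints separate.** On $I_*$ we have $\frac d{dt}(p^\pm,q_0)=(p^\pm,\eta^\pm q_0)$. For $t\in[t_{j+1},t_j]$, Duhamel's formula reads

$$p^\pm(t)=e^{-(t_j-t)L}p^\pm(t_j)-\int_t^{t_j}e^{-(s-t)L}\eta^\pm(s)p^\pm(s)\,ds .$$

Together with $\Lambda^\pm(\xi^j)=0$, this gives

$$(p^\pm,q_0)(t_{j+1})-(p^\pm,q_0)(t_j)=\iint_{t_{j+1}<t<s<t_j}\big(e^{-(s-t)L}\eta^\pm(s)p^\pm(s),\,\eta^\pm(t)q_0(t)\big)\,ds\,dt.\tag{12}$$

By contractivity, $\|p^\pm(s)-p_0(s)\|\le Ca$. Replacing $p^\pm$ by $p_0$ on the right of (12) thus causes an error of at most $Ca^3\tau^2$. After this replacement, the contributions with $s$ and $t$ in the same half do not depend on the sign. The remaining contribution is

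$$\pm a^2\iint\beta_j^1(s)\beta_j^2(t)\,\big(e^{-(s-t)L}\psi_{\xi^j},\psi_{\xi^j}\big)\,ds\,dt .$$

Here $0<s-t\le2\sigma$. For $\psi=\psi_{\xi^j}$, Jensen's inequality for the spectral measure of $L$, together with (7) and (11), yields

$$(e^{-(s-t)L}\psi,\psi)\ge\|\psi\|^2\exp\Big(-2\sigma\frac{(L\psi,\psi)}{\|\psi\|^2}\Big)\ge\gamma\kappa,\qquad\kappa:=e^{-C_1\theta k^2},$$

with a fixed constant $C_1$. Hence $D_j=(p^+-p^-,q_0)(t_j)$ satisfies $D_0=0$ and

$$D_{j+1}-D_j\ge a^2\tau^2(\gamma\kappa-Ca).$$

Take $a=\epsilon'\kappa\tau^n$ with $\epsilon'$ small enough. Summing over $j$ and using $\tau/\sigma\ge e^{-2\theta/\tau}$, we obtain

$$D_M\ge\gamma\kappa^3\tau^{2n+2}/\sigma\ge\gamma\,\tau^{2n+1}e^{-C\theta k^2}.$$

**Step 5: conclusion.** We have $y^+=y^-=y_0$ on $[0,t_M+\theta]$. By (10) and (R1), $\tilde w^+=\tilde w^-$ on $(0,t_M)$. On the other hand, (4) gives

$$\int_0^{t_M}v\,(w^+-w^-)\,dt=D_M .$$

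Since $\|v\|,\|r\|\le1$, one of the errors $e(\Sigma,y^\pm)$ is at least $D_M/2$. Finally, $k\le C\ell^{1/d}$. □

**Remark 3.2** By analyticity, $x_*$ and the support of $\chi_2$ can be placed in any nonempty open set $\Omega_c\subset\Omega$, with constants depending on $\Omega_c$. The states $y^\pm$ are then generated, without a source, by distributed controls supported in $\Omega_c$. Pairing the adjoint state with any nonzero $b\in L^2(\Omega_c)$ shows that (8) also applies to that control problem.

### 3.2 *Matching upper bound*

The next result uses the standard duality argument for output errors, see [7].

**THEOREM 3.3** *Let $\tilde p(t)\in P_\ell H$ solve*

$$-\tilde p_t-\Delta\tilde p+P_\ell(V\tilde p)=P_\ell c\,r,\qquad\tilde p(T)=0,$$

*and let $\tilde w=(b,\tilde p)$. If $\|y\|_{L^\infty(Q)}+\|y\|_{L^2(0,T;H^{2n})}\le R'$, then*

$$\|\tilde w-w\|\le C_{R'}\,\ell^{-(4n+2)/d}\|r\|.$$

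*In particular, $\gamma\ell^{-(4n+2)/d}\le E_\ell(0)\le C\ell^{-(4n+2)/d}$.*

*Proof* In this proof $C$ may depend on $R'$. Odd extension identifies $H^{2n}$ with a subspace of a periodic Sobolev space. Since $2n>d/2$, the Sobolev product inequalities give

$$\|V(t)g\|_{H^{2n}}\le C\|y(t)\|_{L^\infty}\|y(t)\|_{H^{2n}}\|g\|_{H^{2n}} .$$

Both $P_\ell$ and $e^{t\Delta}$ are contractions on $H^{2n}$. Gronwall's inequality therefore bounds $\tilde p$ and $q$ in $L^\infty(0,T;H^{2n})$ by $C\|r\|$ and $C\|v\|$, respectively. With maximal regularity for the heat equation, it follows that

$$\|cr-V\tilde p\|_{L^2(0,T;H^{2n})}\le C\|r\|,\qquad\|q\|_{L^2(0,T;H^{2n+2})}\le C\|v\|.$$

The difference $p-\tilde p$ solves (2) with right-hand side $(1-P_\ell)(cr-V\tilde p)$. Testing with $q$ gives, for every $v$,

$$\int_0^Tv(w-\tilde w)\,dt=\int_0^T\big((1-P_\ell)(cr-V\tilde p),(1-P_\ell)q\big)\,dt\le C\lambda_{\ell+1}^{-2n-1}\|r\|\|v\|.$$

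This proves the upper bound. The lower bound is Theorem 3.1. □

**Remark 3.4** Let $n=1$. By the maximum principle and maximal regularity, Theorem 3.3 applies uniformly to all states of (1) with $\|f\|_{L^\infty(Q)}\le1$ and $\|u\|\le1$. For small $R$, this set contains $\mathcal Y$. Thus $\ell^{-6/d}$ is also the exact order for bounded sources.

**Example 3.5** For $b=c=\phi_1$, the linear part has transfer function $1/(s+\lambda_1)$, so balanced truncation is exact at order one and $\delta=0$. Nevertheless, a worst-case gradient accuracy $\varepsilon$ for bounded sources requires order at least $\gamma\varepsilon^{-d/6}$ from every reduced adjoint with window $0$.

### 3.3 *Descent methods*

A method of the type proposed in [3] uses $\tilde g(u)=\alpha u-\tilde w$ in place of $\mathcal J'(u)$.

**COROLLARY 3.6** *Let $\alpha>0$ and let $\Sigma$ have order $\ell$ and window $0$. For each of the following statements there are data $f,z$ and a control $u$, with state in $\mathcal Y$ and $\|r\|\le1$, for which it holds.*

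*(i) $\tilde g(u)=0$, but every stationary point $u^*$ of $\mathcal J$ satisfies $\|u-u^*\|\ge\gamma(1+\alpha)^{-1}\ell^{-(4n+2)/d}$.*

*(ii) $\tilde g(u)=-\mathcal J'(u)$ and $\|\mathcal J'(u)\|\ge\gamma\ell^{-(4n+2)/d}$.*

*Proof* Theorem 3.1 provides $(y,r)$ with $\|\tilde w-w\|\ge\gamma\ell^{-(4n+2)/d}$. Any control $u$ has state $y$ and residual $r$ for the data

$$f=y_t-\Delta y+y^3-bu,\qquad z=(c,y)+r.$$

The choice $u=(w+\tilde w)/(2\alpha)$ gives (ii).

For (i) take $u=\tilde w/\alpha$, so that $\mathcal J'(u)=\tilde w-w$. Let $u_1$ be a control with $\|u_1-u\|\le1$ and state $y_1$. The difference $y_1-y$ solves a linear heat equation with potential $y_1^2+y_1y+y^2\geq0$ and right-hand side $b(u_1-u)$. Hence $\|y_1-y\|_{L^\infty(Q)}\le C\|u_1-u\|$, and (2) gives

$$\|\mathcal J'(u_1)-\mathcal J'(u)\|\le(\alpha+C)\|u_1-u\|.$$

Either $\|u^*-u\|>1$ or this estimate applies to $u_1=u^*$. Both cases yield (i). □

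In case (ii), $-H_k\tilde g(u)$ is an ascent direction for every positive definite $H_k$, including BFGS updates. Conversely, for the adjoint of Theorem 3.3 and states in $\mathcal Y$, the direction $-\tilde g(u)$ is a descent direction whenever $\|\mathcal J'(u)\|>C\ell^{-(4n+2)/d}\|r\|$. The gradient size down to which descent can be guaranteed is therefore determined up to a constant factor.

## 4 Reduced adjoints with a long window

The state trajectory is available before the adjoint sweep begins, so a reduced adjoint could read more than its current value. We now determine what this gains. Recall that $\mu=(2n+3)(1+2/d)$.

### 4.1 *Upper bounds*

For an interval $I=[s_0,s_1]$ define

$$\Psi_I=\Phi(s_1,s_0)^\star,\qquad\mathcal C_Ir=\int_I\Phi(t,s_0)^\star c\,r(t)\,dt,\qquad(\mathcal B_Ig)(s)=(\Phi(s_1,s)b,g),\quad s\in I .$$

If $I$ precedes $I'$ and $I''$ is the gap between them, then by (5) the input on $I'$ contributes $\mathcal B_I\Psi_{I''}\mathcal C_{I'}r$ to the output on $I$.

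We need low-rank approximations of $\Psi_I$ whose factors are continuous in $y$. They come from the squeezing property [6], which we prove with the Dirichlet quotient as in [1].

**LEMMA 4.1** *For $y\in\mathcal Y$ and $m\geq1$ there are linear maps $W:H\to\mathbb R^m$ and $S:\mathbb R^m\to H$, depending only on $y|_I$ and continuously on it, such that*

$$\|SW\|\le1,\qquad\|\Psi_I-SW\|\le Ce^{-|I|\lambda_{m+1}}.$$

*Proof* Up to a reversal of time, both $\Psi_I$ and $\Psi_I^\star$ are solution operators of an equation $g_t-\Delta g+Vg=0$ with $0\le V\le3R^2$. After the initial time, and as long as $g\ne0$, the quotient $\Lambda=\|\nabla g\|^2/\|g\|^2$ satisfies

$$\tfrac12\Lambda'\|g\|^2=-\|(-\Delta-\Lambda)g\|^2-(Vg,(-\Delta-\Lambda)g)\le\tfrac14\|Vg\|^2 .$$

Thus $\Lambda'\le C$. Moreover,

$$-\Lambda-C\le(\log\|g\|)'\le-\Lambda .$$

The left inequality shows that a nonzero solution never vanishes, so $\Psi_I$ and $\Psi_I^\star$ are injective.

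If $g_0\neq0$ and $P_m\Psi_Ig_0=0$, then $\Lambda\ge\lambda_{m+1}$ at the final time, and hence $\Lambda\ge\lambda_{m+1}-C$ throughout. The right inequality then gives

$$\|\Psi_Ig_0\|\le Ce^{-|I|\lambda_{m+1}}\|g_0\|.$$

Apply the Gram–Schmidt process to the independent vectors $\Psi_I^\star\phi_1,\dots,\Psi_I^\star\phi_m$. Let $W$ take inner products with the resulting vectors, and put $S=\Psi_IW^\star$. Then $1-W^\star W$ is the orthogonal projection onto $\ker P_m\Psi_I$, which gives both bounds. The factors are continuous because $y\mapsto\Psi_I$ is norm continuous. □

The next construction combines a hierarchical block partition [9] with the state space realization of low-rank blocks [5]. The resulting systems are linear in $r$ and have finitely many jumps in time.

**THEOREM 4.2** *There is $C_*>0$ such that the following holds for $\ell\ge3$ and $\theta_\ell=C_*\ell^{-2/d}\log\ell$.*

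*(i) $E_\ell(\theta)\le C\ell^{1-\mu}$ for all $\theta\ge\theta_\ell$, and $E_\ell^*\le C\ell^{-\mu}$.*

*(ii) If the supports of $b$ and $c$ have positive distance and $\theta_\ell\le\theta\le\min\{\theta_0,\ell^{-1/d}\}$, then*

$$\gamma\exp(-C\theta\ell^{2/d})\le E_\ell(\theta)\le C\exp(-\gamma\theta\ell^{2/d}).$$

*Proof* Divide $[0,T]$ into consecutive intervals $I_0,\dots,I_{K-1}$ of length $h_0=T/K$. The *far part* of (5) consists of the pairs $s\in I_i$, $t\in I_{i'}$ with $i'\ge i+2$. The rest is the *near part*.

**Step 1: the far part.** Its output on $I_i$ is $\mathcal B_{I_i}g_i$, where

$$g_i=\Psi_{I_{i+1}}(g_{i+1}+\mathcal C_{I_{i+2}}r),\qquad g_{K-1}=g_{K-2}=0.$$

The vector in parentheses is a value of the exact adjoint state, so its norm is at most $C\|r\|$. Replace each $\Psi_{I_i}$ by the contraction $S_iW_i$ of rank $m$ from Lemma 4.1. Then $g_i$ is replaced by $S_{i+1}\pi_i$, where

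$$\pi_i=W_{i+1}(S_{i+2}\pi_{i+1}+\mathcal C_{I_{i+2}}r)\in\mathbb R^m .$$

Errors are not amplified in this recursion. The far part is therefore approximated in operator norm within

$$CK\exp(-\gamma h_0m^{2/d}).\tag{13}$$

While sweeping through $I_i$, the system holds $\pi_i$ and $\pi_{i-1}$ and accumulates the integral $W_{i-1}\mathcal C_{I_i}r$. At the left end point it forms $\pi_{i-2}$ and discards $\pi_i$. This takes $3m$ state variables, and the coefficients involve $y$ only on $I_i$ and its two neighbours. Conditions (R1) and (R2) hold with window $2h_0$.

**Step 2: proof of (ii).** The kernel of $\Phi$ is dominated by the Gaussian heat kernel. For separated supports this gives $|(\Phi(t,s)b,c)|\le Ce^{-\gamma/(t-s)}$.

Take $m=\lfloor\ell/3\rfloor$ and $K=\lceil2T/\theta\rceil$, so that $\theta/4\le h_0\le\theta/2$, and drop the near part. Its norm is at most $Ce^{-\gamma/\theta}\le C\exp(-\gamma\theta\ell^{2/d})$. For large $C_*$, the factor $K$ in (13) is absorbed by the exponential. The lower bound follows from (8), because $\theta\ell^{2/d}\ge C_*\log\ell$.

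**Step 3: partition of the near part.** Bisect the intervals repeatedly, and put $h_j=2^{-j}h_0$ for $j\le J$. Assign a near pair $s<t$ to the first level at which the indices of its two intervals differ by at least two. They then differ by two or three. This splits the near part into blocks $\mathcal B_I\Psi_{I''}\mathcal C_{I'}$ with

$$|I|=|I'|=h_j,\qquad|I''|\in\{h_j,2h_j\},\qquad1\le j\le J,$$

and a remainder supported in $t-s\le2h_J$. We drop the remainder, whose norm is at most $Ch_J$.

Blocks of the same level and gap length have disjoint input intervals and disjoint output intervals. The error of a level is thus at most twice its largest block error.

**Step 4: one block.** Write $h=h_j$ and omit the interval subscripts. We have $\partial_s^i(\Phi(s_1,s)b)=\Phi(s_1,s)b_i(s)$, where

$$b_0=b,\qquad b_{i+1}=(\partial_s-\Delta+V)b_i .$$

Each $b_i(s)$ lies in $\mathcal S$. The function $b_{n+1}$ involves only derivatives of $y$ that are controlled by $[y]_n$, so it is bounded. The same argument applies to $t\mapsto\Phi(t,s_0)^\star c$.

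For an integer $\rho\geq1$, let $\Pi$ be the orthogonal projection, in $L^2(I)$ or $L^2(I')$, onto piecewise polynomials of degree $n$ on $\rho$ equal cells. Put $\mathcal B_1=(1-\Pi)\mathcal B$ and $\mathcal C_1=\mathcal C(1-\Pi)$. Taylor's formula bounds their Hilbert–Schmidt norms:

$$\|\mathcal B_1\|_{HS}+\|\mathcal C_1\|_{HS}\le Ch^{1/2}(h/\rho)^{n+1}.\tag{14}$$

With $SW$ of rank $\rho$ from Lemma 4.1,

$$\mathcal B\Psi\mathcal C=\Pi\mathcal B\Psi\mathcal C+\mathcal B_1\Psi\mathcal C\Pi+\mathcal B_1SW\mathcal C_1+\mathcal B_1(\Psi-SW)\mathcal C_1 .$$

The sum of the first three terms factors through $\mathbb R^{(2n+3)\rho}$, with factors continuous in $y$. We drop the last term, whose norm is at most

$$C\rho\,(h/\rho)^{2n+3}\exp(-\gamma h\rho^{2/d}).\tag{15}$$

The retained terms are realized by $(2n+3)\rho$ state variables. These accumulate weighted integrals of $r$ on $I'$, are read out on $I$ and are then reset to zero. A block spans a time of at most $4h_j\le2h_0$, so window $2h_0$ suffices. Only a bounded number of blocks of each level is active at any time.

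If the model is built for one fixed $y$, we also retain the $\rho$ leading singular components of $\mathcal B_1$ and of $\mathcal C_1$. This costs $2\rho$ further variables. The operator norms of what remains are at most $\rho^{-1/2}$ times the bound (14). In this case the leading factor $\rho$ in (15) disappears.

**Step 5: proof of (i).** For an integer $m\ge2$ take

$$K=\Big\lceil\frac{Tm^{2/d}}{A\log m}\Big\rceil$$

with a large constant $A$. Then $h_0\le Am^{-2/d}\log m$. Either there is no far part, or $h_0$ is at least half this bound and (13) is at most $Cm^{-\mu}$.

Choose $J\le C\log m$ with $h_J\le m^{-\mu}$. On level $j$ use

$$\vartheta_j=h_jm^{2/d},\qquad\rho_j=\big\lceil m\min\{\vartheta_j,1/\vartheta_j\}^{1/4}\big\rceil\le m .$$

The $\vartheta_j$ form a geometric sequence with ratio $1/2$. Hence $\sum_j\rho_j\le Cm+J$, and the total order is at most $C_2m$ for a constant $C_2$. Furthermore,

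$$(h_j/\rho_j)^{2n+3}e^{-\gamma h_j\rho_j^{2/d}}\le m^{-\mu}\cdot\begin{cases}\vartheta_j^{3(2n+3)/4},&\vartheta_j\le1,\\[2pt] \vartheta_j^{5(2n+3)/4}e^{-\gamma\sqrt{\vartheta_j}},&\vartheta_j>1,\end{cases}$$

and the sum over $j$ is at most $Cm^{-\mu}$. By (15), the total error is at most $Cm^{1-\mu}$. For fixed $y$ it is at most $Cm^{-\mu}$.

Take $m=\lfloor\ell/C_2\rfloor$ and choose $C_*$ so that $2h_0\le\theta_\ell$. For the finitely many $\ell$ with $m<2$, the output $\tilde w=0$ suffices. □

### 4.2 *Lower bounds for overlapping actuator and sensor*

**THEOREM 4.3** *Suppose that the product $bc$ is not identically zero. Then for all $\ell\ge1$ and all $\theta\ge0$*

$$E_\ell(\theta)\ge\gamma\ell^{1-\mu},\qquad E_\ell^*\ge\gamma\ell^{-\mu}.$$

*Proof* Use the construction of Section 2.3 with $bc$ of one sign and $|bc|\ge\gamma$ on $\omega$. Let $k$ be the least power of two with $N=k^d\ge2\ell$, and put

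$$\tau=\epsilon_1k^{-2},\qquad h=\tau/N,\qquad a=\epsilon_2h^n,$$

where $0<\epsilon_1\le\min\{1,\varrho/2\}$. Fix $\varphi\in C_0^\infty(0,1)$ such that $\beta=\varphi^{(n+1)}$ satisfies $\int\beta^2=1$. For $1\le i\le N$ let $\varphi_i(t)=\varphi((t-t_*)/h+i)$, and define $\beta_i$ in the same way. These functions are supported in $N$ disjoint cells of $(t_*-\tau,t_*)$.

For a matrix $X\in[-1,1]^{N\times N}$ with columns $X_i$, put

$$\eta=a\sum_i\beta_i(t)\,\psi_{X_i}(x)\qquad\text{for }t\le t_*,$$

and extend $\eta$ evenly about $t_*$. Since $k^2\le1/h$, we have $[\eta]_n\le C\epsilon_2$. We fix $\epsilon_2$, independently of $\epsilon_1$, so that (6) gives a state $y_X\in\mathcal Y$. For $\xi\in\mathbb R^N$ put

$$\zeta=h^{n+3/2}\sum_i\xi_i\varphi_i,\qquad v_\xi=\zeta^{(n+2)},\qquad r_\xi(t)=v_\xi(T-t).$$

Then $\|v_\xi\|=\|r_\xi\|=C_0|\xi|$, where $C_0=\|\beta'\|_{L^2(0,1)}$.

**Step 1: the exact response.** Assume that

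$$|X\xi|=\|X\|\,|\xi|,\qquad\|X\|\ge\tfrac12N^{1/2},\tag{16}$$

and put $\Theta=ah^{3/2}N^{-1/2}\|X\|\,|\xi|$. Let $p,q$ solve (2), (3) with data $y_X,r_\xi,v_\xi$. We claim that, for a sufficiently small constant $\epsilon_1$,

$$|(p(t_*),q(t_*))|\ge\gamma\Theta^2.\tag{17}$$

The constants in this step do not depend on $\epsilon_1$.

The function $\bar q=\sum_{j=0}^{n+1}\zeta^{(n+1-j)}(-L)^jb$ vanishes at $t_*-\tau$ and at $t_*$. By telescoping,

$$\bar q_t+L\bar q=bv_\xi-\zeta(-L)^{n+2}b .$$

Hence, on $(t_*-\tau,t_*)$,

$$(\partial_t+L+\eta)(q-\bar q)=-b\,\eta\,\zeta^{(n+1)}+g,$$

where $\|g(t)\|\le Ch^{n+3/2}|\xi_i|$ on the $i$th cell. Since $hN^{1/2}\le\epsilon_1$, assumption (16) gives

$$\int\|g\|\,dt\le Ch^{n+5/2}N^{1/2}|\xi|\le C\epsilon_1\Theta .$$

Next put

$$Z(t)=\int_{t_*-\tau}^t\eta\,\zeta^{(n+1)}\,ds=ah^{3/2}\psi_{X\xi(t)},\qquad\xi_i(t)=\frac{\xi_i}h\int_{t_*-\tau}^t\beta_i^2\,ds .$$

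We have $|\xi(t)|\le|\xi|$ and $\xi(t_*)=\xi$. By (7) and (16),

$$\|Z(t_*)\|=\gamma_0^{1/2}\Theta,\qquad\|(L+\eta)(bZ(t))\|\le Ck^2\Theta .$$

Integration by parts gives

$$\int_{t_*-\tau}^{t_*}\Phi(t_*,t)\,bZ'(t)\,dt=bZ(t_*)-\int_{t_*-\tau}^{t_*}\Phi(t_*,t)(L+\eta)(bZ(t))\,dt,$$

and the last integral has norm at most $C\tau k^2\Theta=C\epsilon_1\Theta$. Duhamel's formula now shows that

$$\|q(t_*)+bZ(t_*)\|\le C\epsilon_1\Theta .$$

Reflection about $t_*$ gives in the same way $\|p(t_*)+cZ(t_*)\|\le C\epsilon_1\Theta$. Since $Z(t_*)$ is supported in $\omega$, we have $|(bZ(t_*),cZ(t_*))|\ge\gamma\Theta^2$. This proves (17), and we now fix $\epsilon_1$.

**Step 2: two inputs with the same reduced state.** Let $\xi\mapsto X(\xi)\in[-1,1]^{N\times N}$ be continuous and even on $[-1,1]^N$. Put $\hat r_\xi=r_\xi/(C_0N^{1/2})$, so that $\|\hat r_\xi\|\le1$. For a reduced adjoint $\Sigma$ of order $\ell$, the map

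$$\xi\mapsto\tilde p(t_*;y_{X(\xi)},\hat r_\xi)-\tilde p(t_*;y_{X(\xi)},-\hat r_\xi)$$

is continuous and odd. Lemma 2.3 gives a zero $\xi$ with $|\xi|^2\ge N/2$.

The inputs $\pm\hat r_\xi$ vanish on $(0,t_*)$, and the state is the same for both. By (R1), the reduced outputs agree on $(0,t_*)$, whatever the window. The exact outputs are opposite. If (16) holds for $X=X(\xi)$, then testing with $v_\xi/(C_0N^{1/2})$ and using (4) and (17) yields

$$e(\Sigma,y_X)\ge\gamma\Theta^2/N\ge\gamma h^{2n+3}\|X\|^2/N\ge\gamma\ell^{-\mu}\|X\|^2/N.\tag{18}$$

**Step 3: choice of $X$.** First let $X$ be a fixed Hadamard matrix, which exists because $N$ is a power of two. Then $X^\top X$ is $N$ times the identity, so (16) holds. The state $y_X$ does not depend on $\Sigma$, and (18) gives $E_\ell^*\ge\gamma\ell^{-\mu}$.

Second, let $X(\xi)=\xi\xi^\top$. Then $X\xi=|\xi|^2\xi$ and $\|X\|=|\xi|^2\ge N/2$, so (16) holds again. Now (18) gives $E_\ell(\theta)\ge\gamma\ell^{1-\mu}$. □

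**Remark 4.4** For overlapping $b$ and $c$, Theorems 4.2 and 4.3 show that $E_\ell(T)/E_\ell^*$ has exact order $\ell$. Even when the whole trajectory may be read, requiring the reduced state to depend continuously on it costs one power of $\ell$.

## 5 Conclusions

For the cubic heat equation with smooth actuator and sensor, and in the worst case over $\mathcal Y$, we have obtained the following.

- A reduced adjoint that is built once and reads the current state has optimal error of order $\ell^{-(4n+2)/d}$. No choice of bases, and no nonlinear system depending continuously on its data, improves on the spectral Galerkin order. The same order limits guaranteed descent and the accuracy of the points at which the reduced method stops.
- A better exponent requires a window at least of order $\ell^{-2/d}\log\ell$, and a fixed multiple of this length suffices. For overlapping actuator and sensor, the optimal order is then $\ell^{1-\mu}$. Choosing a model for each trajectory improves it to $\ell^{-\mu}$ and no further.
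- The results concern the number of reduced state variables for the partial differential equation, not for a fixed mesh. They do not account for the cost of computing coefficients, which in Section 4 involves full-order solves.
- The lower bounds use a varying source or a distributed control. They do not exclude faster rates for a single problem with a fixed source and finitely many control inputs. Convective nonlinearities are not covered.
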